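# UMAP's Optimization Cannot See the Manifold That Its Theory Recovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** UMAP encodes a dataset as a fuzzy simplicial set and then runs a stochastic gradient descent, which is claimed to produce a layout with the topology of the sampled manifold. Wegmann recently repaired the categorical theory behind the first stage, but left open whether this claim holds and whether the theory explains the algorithm. We prove that the descent does not find the manifold. For $n$ samples, a random initial layout and up to $n^c$ epochs, the final position of a point is asymptotically independent of its location on the manifold. If the initial layout is a noisy Lipschitz function of the data, the final position depends on the location only through that function. This holds in exact arithmetic and for all learning rates. The information is nevertheless there. For a sufficiently large constant number $k$ of neighbors, and for every $k\ge 11$ on surfaces, the finite metric realization of the largest component converges to the manifold, equipped with the conformal metric in which the data are uniform.

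## 1 Introduction

The algorithm UMAP of McInnes et al. [MHM] has two stages. The first builds a fuzzy simplicial set that is meant to capture the manifold $M$ from which the data were sampled. The second moves points in $\mathbb R^d$ by stochastic gradient descent and is meant to reproduce the topology of $M$. The justification rests on a finite variant of Spivak's metric realization [Sp]. Wegmann [We] repaired this theory and computed its functors explicitly. In [We, Section 5.4] he lists four claims that would connect it to the algorithm, finds them largely unproved, and leaves open whether the theory explains UMAP at all.

We answer this question for large samples. The fuzzy simplicial set contains the manifold, and the metric realization extracts it. The descent does not.

Section 2 collects the tools we need. In Section 3 we construct the fuzzy simplicial set and show that it looks the same near every point of every $m$-dimensional manifold.

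Our main contribution is Theorem 4.3.1. In its simplest case, the descent starts from a random layout and runs for at most $n^c$ epochs, where $c>0$ depends only on $m$. Let $y_i$ be the final position of the sample point $x_i$. Then for every Borel set $U\subseteq M$,

$$
\sup_A\left|\frac{\#\{i: x_i\in U,\ y_i\in A\}}{n}-\frac{\#\{i:x_i\in U\}}{n}\cdot\frac{\#\{i:y_i\in A\}}{n}\right|\longrightarrow 0
$$

in probability, where $A$ ranges over all boxes, balls and half-spaces. So every region of $M$ is spread over the picture in the same way. UMAP's default number of epochs does not grow with $n$.

The difficulty is negative sampling. Each point is repeatedly repelled by random other points, so after about $\log n$ epochs its position can depend on the whole dataset. The updates may also amplify small errors exponentially. Theorem 4.2.1 overcomes both problems, for arbitrary data, by using the algebraic complexity of the updates in place of their Lipschitz constants.

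In Section 5 we prove that the finite metric realization recovers $M$ from the same graph (Theorem 5.4.1). Section 6 returns to the four claims.

### 1.1 Relation to Earlier Work

1. Kobak and Linderman [KL] showed experimentally that the global structure of a UMAP layout comes from its initialization. Yang [Ya] explains this informally by the locality of the edge updates. We know of no earlier proof. Damrich and Hamprecht [DH] identify the loss behind negative sampling, and Calder et al. [CHMP] study a continuum limit of the related t-SNE loss. Those results concern objectives, whereas ours concerns the iterates.

2. The usual mean-field arguments [Sz] use Gronwall's inequality and lose a factor exponential in time. We use a method of Goldberg and Jerrum [GJ] from learning theory instead. The bound on chains of updates in random order is a standard device for local algorithms [NO]. Local Poisson limits on manifolds are also standard [PY], but we need a version with polynomial errors.

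3. Barth et al. [Ba] use the metric realization as a practical algorithm. The limit metric of Section 5 was found by Alamgir and von Luxburg [AL] for unweighted nearest neighbor graphs with $k\gg\log n$. Fernández et al. [FBMG] prove Gromov–Hausdorff convergence for Fermat distances on the complete graph. Closest to Section 5 is the work of Dubin, Gorski and Michelen [DGM] on the giant component of fixed-radius geometric graphs on manifolds. UMAP's graph needs a separate argument: adding points can delete edges, its edge costs depend on neighboring points, and these costs can be zero or very large.

## 2 Background

In this section we recall two facts from real algebraic geometry and adapt two standard estimates to our needs. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

### 2.1 Semi-Algebraic Sets

**Definition 2.1.1:** A subset of $\mathbb R^P$ has **complexity** at most $H\geq 2$ if it is a Boolean combination of at most $H$ sets $\{Q\ge0\}$, where each $Q$ is a polynomial of degree at most $H$. The complexity of a map is that of its graph.

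**Theorem 2.1.2:** There is an absolute constant $C$ with the following properties.

1. [Wa, GJ] Any $s$ polynomials of degree at most $H$ on $\mathbb R^P$ take at most $(CsH)^P$ sign vectors in $\{-1,0,1\}^s$.
2. [Re, Theorem 1.2] Every coordinate projection of a set of complexity at most $H$ in $\mathbb R^P$ has complexity at most $H^{CP^2}$.

**Lemma 2.1.3:** Let $W_1,\dots,W_N$ be random subsets of $\mathbb R^P$ of complexity at most $H$. Suppose they can be divided into $\chi$ families, each consisting of independent sets. Then

$$
\mathbb E\sup_{u\in\mathbb R^P}\Big|\sum_{i}\big(\mathbf 1[u\in W_i]-\mathbb P(u\in W_i)\big)\Big|\le C\sqrt{\chi NP\log (NH)} .
$$

**Proof:** Consider one family, of size $N'$. By symmetrization its contribution is at most $2\,\mathbb E\sup_u|\sum_i\epsilon_i\mathbf 1[u\in W_i]|$, with independent random signs $\epsilon_i$. Given the sets, this is a maximum of at most $(CNH^2)^P$ sums, each subgaussian with variance parameter $N'$. Its mean is at most $C\sqrt{N'P\log(NH)}$. Now sum over the families and apply the Cauchy–Schwarz inequality. □

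### 2.2 Sparse Sets of Bad Vertices

**Lemma 2.2.1:** Let $\Lambda\ge2$, $0<\varepsilon<1$ and $\delta(\Lambda,\varepsilon)=(4\Lambda^2)^{-\Lambda/\varepsilon}$. In a graph with all degrees at most $\Lambda-1$, let each vertex be bad with probability at most $\delta(\Lambda,\varepsilon)$. Suppose that the states of any family of pairwise non-adjacent vertices are independent.

Then for every vertex $z$ and every $s\ge0$, with probability at least $1-e^{-s}$, every finite connected set $I\ni z$ has at most $\varepsilon|I|+s$ bad vertices.

**Proof:** At most $\Lambda^{2a}$ connected sets of size $a$ contain $z$, and each has $2^a$ subsets. Any $b$ vertices include at least $b/\Lambda$ pairwise non-adjacent ones. So the failure probability is at most $\sum_{a\ge1}(2\Lambda^2)^a\delta^{(\varepsilon a+s)/\Lambda}\le e^{-s}$. □

## 3 The Fuzzy Topological Representation

### 3.1 The Graph and Its Realization

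We follow Algorithms 2 and 3 of [MHM]. In particular we keep only the edges to the $k\ge3$ nearest neighbors, whereas the summary in [We, Section 5.3] keeps all edges.

**Definition 3.1.1:** Let $X$ be a locally finite subset of a Euclidean space. For $x\in X$, let $N(x)$ be the set of its $k$ nearest neighbors, at distances $r_1<\dots<r_k$. Define $\sigma_x>0$ by

$$
\sum_{j=1}^k e^{-(r_j-r_1)/\sigma_x}=\log_2k. \tag{1}
$$

Put $d_x(x,y)=d_x(y,x)=(|x-y|-r_1)/\sigma_x$ for $y\in N(x)$. Let $d_x$ be $0$ on the diagonal and $\infty$ on all other pairs.

The graph $G(X)$ joins each $x$ to $N(x)$. The **weight** and the **cost** of an edge are

$$
w_{xy}=1-\big(1-e^{-d_x(x,y)}\big)\big(1-e^{-d_y(x,y)}\big),\qquad \ell_{xy}=-\log w_{xy}.
$$

We write $T(x,y)\in[0,\infty]$ for the infimum of the total costs of paths from $x$ to $y$.

If there are too few points or ties occur, we let $G(X)$ have no edges. Ties have probability zero on the events considered below. We will use the following properties.

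- The weights do not change when $X$ is rescaled.
- We have $\ell_{xy}\le d_x(x,y)$, and $\ell_{xy}=0$ exactly if one endpoint is the nearest neighbor of the other.
- The cost is 1-Lipschitz in each of $d_x(x,y)$ and $d_y(x,y)$, as one sees by differentiating.
- All degrees are at most $Ck$. Indeed, a cone at $x$ of angular diameter less than $60^\circ$ contains at most $k$ points $y$ with $x\in N(y)$.

The function $d_x$ violates the triangle inequality, but the formula for the finite singular nerve in [We, Section 4.5] still applies to it. It gives a tuple $s=(s_0,\dots,s_j)$ the strength $\mu_x(s)=\exp(-\max_{a,b}d_x(s_a,s_b))$.

**Definition 3.1.2:** For finite $X$, the **fuzzy topological representation** $\mathcal S(X)$ consists of the tuples whose strength $\mu(s)=1-\prod_x(1-\mu_x(s))$ is positive.

**Lemma 3.1.3:** $\mathcal S(X)$ is a simplicial classical fuzzy set. Its non-degenerate 1-simplices are the oriented edges of $G(X)$ with their weights, and its finite metric realization is $(X,T)$.

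**Proof:** Deleting or repeating an entry decreases no $\mu_x$, so it does not decrease $\mu$. A constant tuple has strength 1, and a tuple with exactly two distinct entries $x,y$ has strength $w_{xy}$. A tuple with three distinct entries has strength 0, because for every $x$ two of them differ from $x$.

By [We, Section 4.5], the realization glues one finite simplex with side lengths $-\log\mu(s)$ onto the entries of each $s$. The quotient metric is the infimum over chains of such sides, which is $T$. □

### 3.2 The Local Limit

Let $M\subseteq\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $m\ge2$, with induced metric $g$. It need not be connected. Let $X_n=\{x_1,\dots,x_n\}$ be independent samples from a smooth positive density $p$. The sampling distribution, which we denote by $\mathrm{vol}$, is the volume measure of

$$
g_p=p^{2/m}g .
$$

Put $M_n=(M,n^{2/m}g_p)$, so that the sample has one point per unit volume. We write $\mathbb X$ for either $M_n$ or $\mathbb R^m$, with distance $\mathrm{dist}$ and open balls $B(z,r)$. The letter $Z$ denotes a Poisson process of unit intensity on $\mathbb X$, and $\mathcal P$ denotes one on $\mathbb R^m$. Graphs are always built from ambient distances. We draw their edges as shortest geodesics, and the **length** of an edge refers to $\mathrm{dist}$.

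Let $\varphi$ be a normal coordinate map of $M_n$ at $z$, and let $u,v\in B(0,R)$ with $1\le R\le n^{1/(4m)}$. By Taylor's theorem,

$$
\mathrm{dist}(\varphi u,\varphi v)\quad\text{and}\quad (np(z))^{1/m}|\varphi u-\varphi v|\qquad\text{equal}\qquad |u-v|+O(R^2n^{-1/m}), \tag{2}
$$

and the volume density is $1+O(Rn^{-1/m})$.

A set is **$h$-dense** on a region if every ball of radius $h$ centered there contains more than $k$ of its points. For $X_n$ or $Z$ on $M_n$, let $\Omega$ be the event that the set is $(k\log n)$-dense everywhere and that every ball of radius $r\ge\log n$ contains at most $Cr^m$ points. For $k\le n^{1/(5m)}$, Chernoff bounds and a covering argument give $\mathbb P(\Omega)\ge1-n^{-10}$. On $\Omega$ all edges have length at most $Ck\log n$.

In the next two lemmas, $\gamma=\gamma(m)>0$ is small. Whenever $\mathbb X=M_n$, we assume that $n$ is large and $k,L\le n^\gamma$.

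**Lemma 3.2.1:** Let $1\le h\le L/10$, and let $X\subseteq\mathbb X$ be $h$-dense on $B(z,10L)$. On $M_n$, assume also $\Omega$. Then every edge meeting $B(z,9L)$ is shorter than $2h$. The graphs $G(X)$ and

$$
G_z:=G(X\cap B(z,11L))
$$

have the same edges meeting $B(z,8L)$, with the same costs.

**Proof:** Suppose that $y\in N(x)$, and that this edge has length $\lambda\ge2h$ and meets $B(z,9L)$. It contains a point $u\in B(z,10L)$ with $\mathrm{dist}(u,y)\ge2h$. The ball $B(u,h)$ contains $k$ points other than $x$, all within $\lambda-h$ of $x$. By (2) they are closer to $x$ than $y$ also in the ambient metric, a contradiction.

The same argument applies to $G_z$. So in either graph an edge meeting $B(z,8L)$ has its endpoints in $B(z,9L)$, and their nearest neighbors lie in $B(z,10L)$. □

**Lemma 3.2.2:** Let $L\ge1$, and let $\varphi$ be a normal coordinate map at $z\in M_n$. The processes $\mathcal P$ and $Z$ can be coupled so that the following holds with probability at least $1-n^{-\gamma}$. The map $\varphi$ is an isomorphism from $G(\mathcal P\cap B(0,11L))$ to $G(Z\cap B(z,11L))$, and the absolute changes of the edge costs sum to at most $n^{-\gamma}$.

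The same holds if the points $0$ and $z$ are added to the processes.

**Proof:** Put $\beta=n^{-1/(4m)}$. The constants in the exponents $O(\gamma)$ depend only on $m$. Outside an event of probability $\beta n^{O(\gamma)}+Cn^{-2\gamma}$, three things hold:

- $\varphi$ matches the two point sets, by the estimate for the volume density.
- They have at most $n^{(m+2)\gamma}$ points.
- Any distinct points $x,y,y'$ of the flat set satisfy $\big||x-y|-|x-y'|\big|\ge\beta$.

The last two follow from Markov's inequality.

By (2), the neighbors of each point then appear in the same order in both sets. After rescaling, each gap $r_j-r_1$ changes by a factor $1+O(\beta^3n^{2\gamma})$. So does $\sigma_x$, which is monotone and homogeneous of degree one in the gaps.

Equation (1) gives $\sigma_x\ge(r_2-r_1)/\log(2k)$, so the finite values of $d_x$ are at most $n^{O(\gamma)}/\beta$. Hence they change by at most $\beta^2n^{O(\gamma)}$, and so do the costs. There are $n^{O(\gamma)}$ edges, so the claim holds for small $\gamma$. □

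## 4 The Optimization Step

In this section we show that the descent behaves like a local computation in which all points share a table of negative samples. By Section 3.2, such a computation cannot tell one region of $M$ from another.

### 4.1 Programs and Cones

**Definition 4.1.1:** A **program** is a finite sequence of moves on positions $y_1,\dots,y_n\in\mathbb R^d$. There are two kinds of moves.

- An **attraction** at $(i,j)$ replaces $(y_i,y_j)$ by $\Phi(y_i,y_j)$. It **touches** $i$ and $j$.
- A **repulsion** at $i$ draws a fresh uniform index $l\in\{1,\dots,n\}$ and replaces $y_i$ by $\Psi(y_i,y_l)$. It touches only $i$. The current value of $y_l$ is its **input**.

The maps $\Phi$ and $\Psi$ may vary from move to move, but have complexity at most a fixed constant $\kappa$.

**Definition 4.1.2:** The **descent** with $E$ epochs and $q$ negative samples is the following random program [MHM, Algorithm 5]. In each epoch, go through the oriented edges $(i,j)$ of $G(X_n)$ in lexicographic order. Toss a coin with success probability $w_{ij}$. On success, perform an attraction at $(i,j)$ and then $q$ repulsions at $i$. The maps $\Phi,\Psi$ depend only on $n$ and on the epoch.

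**Remark 4.1.3:** In UMAP the moves are gradient steps for $\log v$ and $\log(1-v)$, where $v=(1+a|y-y'|^{2b})^{-1}$. For rational $b$ they are semi-algebraic jointly in the positions and the learning rate, so one $\kappa$ serves for all learning rates. This remains true if gradients are regularized or clipped, or if results are rounded to a fixed floating point format. No continuity is required.

**Definition 4.1.4:** The **cone** of an index $v$ is the smallest set of moves that contains all moves touching $v$ and that contains, with each move, all earlier moves touching an index touched by it.

The final position $y_v$ can be computed by running only the cone of $v$, provided each repulsion is given its actual input. Cones do not follow negative samples.

A **test set** is a subset of $\mathbb R^d$ given by at most $2d$ inequalities $Q\ge0$ of degree at most two. Closed boxes, balls and half-spaces are test sets.

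**Lemma 4.1.5:** Consider a cone with at most $S\ge2$ moves. The condition that its result lies in a test set $A$ has complexity at most $e^{CS^3}$, as a condition on the initial positions, the inputs and the coefficients of $A$. Here $C=C(d,\kappa)$.

**Proof:** Introduce variables for the result of each move. This gives a set of complexity $CS$ in $CS$ variables. Now project and apply Theorem 2.1.2. □

### 4.2 Negative Samples Can Be Tabulated

Fix a program and an initial layout. Cut the program into $J$ consecutive **windows**, and assume:

- Each window touches at most $\delta n$ indices.
- Each cone has at most $S$ moves, and each move lies in at most $S$ cones.

A **table** is an array $\zeta=(\zeta_{t,a})\in(\mathbb R^d)^{J\times S}$. Let $Y_v(\zeta)$ be the result of running the cone of $v$ when its $a$th move, if it is a repulsion in window $t$, receives the input $\zeta_{t,a}$. The function $Y_v$ depends only on the cone and its initial positions.

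Let $\lambda_t$ be the empirical distribution of the positions at the start of window $t$ in the actual run. Then

$$
\pi=\bigotimes_{t=1}^J\lambda_t^{\otimes S}
$$

is a random probability measure on tables.

**Theorem 4.2.1:** For every $I\subseteq\{1,\dots,n\}$,

$$
\mathbb E\sup_A\Big|\frac1n\sum_{v\in I}\Big(\mathbf 1[y_v\in A]-\pi\{\zeta:Y_v(\zeta)\in A\}\Big)\Big|\le S\delta+CJ^{3/2}S^3\sqrt{\frac{\log n}{n}},
$$

where $A$ ranges over all test sets and $C=C(d,\kappa)$.

**Proof:** Let $Y_v^t(\zeta)$ be the result of the cone when moves in windows $1,\dots,t$ receive their actual inputs and later moves read the table. Then $Y_v^0=Y_v$ and $Y_v^J=y_v$. We compare consecutive values of $t$.

Define $\widetilde Y_v^t$ like $Y_v^t$, except that each repulsion in window $t$ receives the position that its drawn index had at the start of that window. This changes the input only if the drawn index is touched in window $t$, which has probability at most $\delta$. Hence, comparing functions of $\zeta$,

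$$
\sum_{t=1}^J\mathbb P\big(\widetilde Y_v^t\neq Y_v^t\big)\le S\delta. \tag{3}
$$

Condition on all draws before window $t$. The modified inputs in window $t$ are then independent with law $\lambda_t$. For fixed $(\zeta,A)$, the conditional mean of $\mathbf 1[\widetilde Y_v^t(\zeta)\in A]$ is therefore

$$
F_v^t(\zeta,A)=\int\mathbf 1[Y_v^{t-1}(\zeta)\in A]\ d\lambda_t^{\otimes S}(\zeta_{t,\cdot}).
$$

Put

$$
\varepsilon_t=\sup_{\zeta,A}\Big|\frac1n\sum_{v\in I}\Big(\mathbf 1[\widetilde Y^t_v(\zeta)\in A]-F_v^t(\zeta,A)\Big)\Big|.
$$

The random sets $W_v=\{(\zeta,A):\widetilde Y_v^t(\zeta)\in A\}$ lie in a space of dimension at most $CJS$. By Lemma 4.1.5 they have complexity at most $e^{CS^3}$. Sets with pairwise disjoint cones are conditionally independent. Each cone meets fewer than $S^2$ others, so the $W_v$ fall into $S^2$ families of independent sets. Lemma 2.1.3 gives

$$
\mathbb E\,\varepsilon_t\le CS^3\sqrt{J\log n/n}. \tag{4}
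$$

Since $\varepsilon_t$ bounds the error for all tables at once, we may integrate against $\pi$, even though $\pi$ depends on the later course of the run. The $t$th factor of $\pi$ is $\lambda_t^{\otimes S}$, so

$$
\int F_v^t(\zeta,A)\,d\pi(\zeta)=\pi\{Y_v^{t-1}\in A\}.
$$

Thus, for all $A$,

$$
\Big|\frac1n\sum_{v\in I}\Big(\pi\{Y_v^t\in A\}-\pi\{Y_v^{t-1}\in A\}\Big)\Big|\le\varepsilon_t+\frac1n\#\{v:\widetilde Y_v^t\ne Y_v^t\}.
$$

Sum over $t$ and use (3) and (4). □

The errors of the windows are added and never multiplied. This is what allows polynomially many epochs.

### 4.3 The Descent Does Not See the Manifold

**Theorem 4.3.1:** For every $m\ge2$ there is $c>0$ with the following property. Fix $M$, $p$, $d$ and $\kappa$. Run the descent with $3\le k\le n^c$ and $E,q\le n^c$ from the initial layout $f(x_i)+\xi_i$, where the $\xi_i$ are i.i.d. and independent of the data. Assume one of the following.

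- **(R)** $f=0$.
- **(L)** The map $f:M\to\mathbb R^d$ may depend on the data, but its Lipschitz constant is bounded independently of $n$. The $\xi_i$ are centered Gaussian with covariance $\eta^2\mathrm{Id}$, for a fixed $\eta>0$.

Then there are random Markov kernels $K_n$ from $\mathbb R^d$ to $\mathbb R^d$ such that for every Borel set $U\subseteq M$,

$$
\sup_A\Big|\frac1n\#\{i:x_i\in U,\ y_i\in A\}-\int_UK_n(f(x),A)\,d\mathrm{vol}(x)\Big|\longrightarrow0
$$

in probability, where $A$ ranges over all test sets.

**Proof:** Put

$$
L=n^{5c},\qquad S=\lceil n^{(5m+4)c}\rceil,\qquad J=ES^2,\qquad N=\lfloor n^{1/4}\rfloor .
$$

Each error term below tends to zero once $c$ is small in terms of $m$.

*Step 1: Labels.* Sort $n$ independent uniform numbers in $[0,1]$ and give the $i$th smallest to $x_i$ as its label. The labeled points are distributed, as a set, like $n$ independent points with independent uniform labels. The labels determine the order of the moves. We cut each epoch into $S^2$ windows by dividing $[0,1]$ into equal intervals and assigning each oriented edge according to the label of its first vertex.

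*Step 2: Cones are small.* Let $\Delta=Ck$ bound the degrees, and put $h=\lceil100\Delta^2\log n\rceil$. If the cone of $v$ touches $u$, there is a self-avoiding path from $v$ to $u$ whose edges carry attractions at decreasing times.

If this path has at least $Eh$ edges, then $h$ consecutive ones belong to the same epoch. Their first vertices include at least $h/2$ distinct points, whose labels are in a prescribed order. The probability that this happens anywhere is at most $n(2\Delta)^h/\lceil h/2\rceil!$, which tends to zero.

So, using $\Omega$, with probability tending to one every cone stays within distance $CEhk\log n<L$ of its vertex. It then has at most $CL^m\Delta E(q+1)\le S$ moves, and each move lies in at most $CL^m\le S$ cones. With probability tending to one, each window also touches at most $2(\Delta+1)n/S^2$ indices.

We apply Theorem 4.2.1 conditionally on the data, labels, coins and initial layout, with $I=\{v:x_v\in U\}$. This gives

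$$
\sup_A\Big|\frac1n\sum_{x_v\in U}\Big(\mathbf 1[y_v\in A]-\pi\{Y_v\in A\}\Big)\Big|\to0 \quad\text{in probability.} \tag{5}
$$

Here and below, a cone with more than $S$ moves is assigned the result $0$.

*Step 3: The flat model.* Take the graph $G((\mathcal P\cup\{0\})\cap B(0,11L))$, with independent labels, coins and noise variables $\xi_u$ as above. Run the cone of $0$ with table $\zeta$ from the initial positions $a+\xi_u$, where $a\in\mathbb R^d$. Let $K_\zeta(a,\cdot)$ be the law of the result. It does not involve $M$ or $p$.

In case (L), translating a Gaussian by $a-a'$ changes it by at most $|a-a'|/\eta$ in total variation. A cone with $S$ moves uses at most $2S$ initial positions, so

$$
|K_\zeta(a,A)-K_\zeta(a',A)|\le CS|a-a'|. \tag{6}
$$

Partition $M$ into at most $CS^{2m}$ fixed cells of diameter at most $S^{-2}$. Let $\bar f$ be constant on each cell and equal to $f$ at one point of it. We claim that

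$$
\mathbb E\sup_{\zeta,A}\Big|\frac1n\sum_{x_v\in U}\Big(\mathbf 1[Y_v(\zeta)\in A]-K_\zeta(\bar f(x_v),A)\Big)\Big|\to0. \tag{7}
$$

*Step 4: Coupling.* Choose $N$ distinct vertices $v_1,\dots,v_N$ uniformly at random. By Jensen's inequality, the expression in (7) can only increase if the average over all vertices is replaced by the average over these.

The balls $B(x_{v_j},11L)$ are disjoint except with probability $CN^2L^m/n$. Given their centers, the other sample points in these balls are within $CN^2L^m/n$ in total variation of a unit Poisson process, by the Poisson approximation of the binomial law. Apply Lemma 3.2.2 independently in each ball and use the same labels on corresponding points. Since weights differ by no more than costs do, all coins in a ball can be matched except with probability $2En^{-\gamma}$.

This gives $N$ copies of the flat model that are independent of each other and of the centers. (If the balls overlap, take fresh copies.) By Lemma 3.2.1 and Step 2, the cone of $v_j$ agrees with the cone in the $j$th copy, including its order and windows, with probability $1-o(1)$.

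It remains to supply the copies with noise. In case (R) we reuse the $\xi_u$. In case (L), condition on everything constructed so far, which determines $f$. For each $u$ in a matched cone of $v_j$, independently choose a Gaussian $\xi_u'$ such that

$$
f(x_u)+\xi_u=\bar f(x_{v_j})+\xi'_u
$$

except with probability $C(S^{-2}+Ln^{-1/m})$. All remaining noise variables are drawn afresh. In both cases the noise of the copies is i.i.d. and independent of their other data and of the centers.

Consequently, with probability $1-o(1)$ for each $j$, the function $Y_{v_j}$ equals the result of the $j$th copy started at $a=\bar f(x_{v_j})$.

*Step 5: Uniformity.* Regard $\zeta$, the coefficients of $A$ and the values of $\bar f$ on the cells as free parameters. There are $P\le C(JS+S^{2m})$ of them. Let $W_j$ be the set of parameters for which $x_{v_j}\in U$ and the result of the $j$th copy lies in $A$.

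Given the centers, these sets are independent, have complexity at most $e^{CS^3}$, and contain a given parameter with probability $\mathbf 1_U(x_{v_j})K_\zeta(\bar f(x_{v_j}),A)$. Lemma 2.1.3 bounds the expected uniform deviation of their average by $C\sqrt{PS^3\log n/N}$, which tends to zero. The bound is uniform in $\bar f$, so the dependence of $f$ on the data does no harm. This proves (7).

*Step 6: Conclusion.* Define

$$
K_n(a,A)=\int K_\zeta(a,A)\,d\pi(\zeta).
$$

Integrate the bound (7) against $\pi$ and combine it with (5). This approximates the count in the theorem by $\frac1n\sum_{x_v\in U}K_n(\bar f(x_v),A)$, uniformly in $A$.

Replacing this sum by the integral over $U$ costs at most the sum over all cells $Q$ of

$$
\Big|\tfrac1n\#(X_n\cap U\cap Q)-\mathrm{vol}(U\cap Q)\Big| .
$$

That sum has mean at most $CS^m/\sqrt n$. Finally, by (6), replacing $\bar f$ by $f$ costs at most $C/S$. □

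**Corollary 4.3.2:** In case (R), the independence statement of the introduction holds for all test sets. Moreover, let $F:M\to\mathbb R^d$ be continuous. If there are affine maps $\alpha_n$, possibly random, such that $\alpha_n(y_i)-F(x_i)\to0$ in probability for a uniformly chosen index $i$, then $F$ is constant.

**Proof:** The integral in the theorem equals $\mathrm{vol}(U)K_n(0,A)$. Comparing with $U=M$ proves the first claim.

If $F$ is not constant, a hyperplane separates the images of two nonempty open sets $U,U'$ with a positive margin. The preimage of one side under $\alpha_n$ is a test set. It contains almost all points from $U$ and almost none from $U'$, which contradicts the first claim. □

**Example 4.3.3:** Let $M$ be the union of a sphere and a torus that are far apart. Although no edge joins them, a random start produces asymptotically the same picture for both, in the same place. For case (L), sample a sphere uniformly and let $f$ be the projection onto its equatorial plane. The two hemispheres then still have the same picture after $n^c$ epochs.

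## 5 The Finite Metric Realization

We now show that the graph does determine the manifold. In this section $M$ is connected and $k$ is fixed. The scales $\sigma_x$ then do not concentrate, so the individual local metrics are not consistent estimates of anything. The averaging happens when they are glued. We use the methods of first-passage percolation [Ke], with detours around bad regions as in Antal and Pisztora [AP].

### 5.1 Admissible Numbers of Neighbors

**Definition 5.1.1:** Let $\delta_m=\delta(50^m,1/2)$. The number $k$ is **admissible** in dimension $m$ if, for some $L\ge20$, the graph $G(\mathcal P)$ has the following properties with probability greater than $1-\delta_m$.

- (A1) $\mathcal P$ is $L/40$-dense on $B(0,10L)$.
- (A2) $B(0,2L)$ contains a path of diameter at least $2L$.
- (A3) Any two paths in $B(0,5L)$ of diameter at least $L/2$ are joined by a path in $B(0,8L)$.

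**Lemma 5.1.2:** There is an absolute constant $C_0$ such that every $k\ge C_0^m$ is admissible.

**Proof:** Choose $r$ so that a ball of radius $r$ has volume $k/2$, and put $L=100r$. Cover $B(0,10L)$ by $C^m$ balls $B(u,r/10)$. Except with probability $C^m\exp(-10^{-m}k/2)$, each of them contains a point, each $B(u,r)$ contains at most $k$ points, and each $B(u,2r)$ contains more than $k$. Since $\log(1/\delta_m)\le C^m$, this probability is below $\delta_m$ for large $C_0$.

On this event (A1) holds. Within $B(0,10L)$, points at distance less than $0.9r$ are adjacent and all balls of radius $r/5$ are occupied. So every segment can be followed by a path within distance $r/5$. This gives (A2) and (A3). □

For the plane we use two published constructions.

- For $k=11$, the proof of percolation in [BB] gives a tiling by squares and a 1-independent bond percolation on these squares with bond probability at least $0.8639$. Every open path of squares contains a path of $G(\mathcal P)$ from its first square to its last.
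- In any such bond percolation, the renormalization that proves the bound $0.8639$ in [BBW] shows the following. In a row of a fixed number of blocks of $2^j\times2^j$ sites, an open path joins the two end blocks with probability tending to one as $j\to\infty$.

**Lemma 5.1.3:** Every $k\ge11$ is admissible in dimension two.

**Proof:** Suppose that two edges with $y\in N(x)$ and $y'\in N(x')$ intersect and have distinct endpoints. Then

$$
|x-y'|+|x'-y|\le|x-y|+|x'-y'| ,
$$

so $y'\in N(x)$ or $y\in N(x')$. Hence paths that meet as curves are joined in the graph.

Let $L/10$ be the side length of a block. Divide $[-5L,5L]^2$ into 100 horizontal strips and into 100 vertical strips, and extend each by one block at both ends. The graph grows with $k$. So with probability tending to one, (A1) holds and every strip is crossed lengthwise.

Every horizontal crossing meets every vertical one. A path as in (A3) traverses some strip from side to side, so it meets a crossing. This proves (A3). A piece of a central crossing gives (A2). □

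### 5.2 Bounds at Large Scales

Let $k$ be admissible. An **$r$-net** is a maximal subset of $\mathbb X$ with mutual distances at least $r$. We join two points of an $\varepsilon L$-net if their distance is less than $22L$. For $\varepsilon\le1$ and large $n$, comparing volumes shows that Lemma 2.2.1 applies with $\Lambda=(50/\varepsilon)^m$ to properties determined by $Z\cap B(z,11L)$.

Statements about a ball $B(o,R)$ are made for large $R$. On $M_n$ we always take $R=n$, so that the ball is the whole space, and we include the event $\Omega$.

**Proposition 5.2.1:** There is a random set $\mathcal H\subseteq Z$ such that the following hold with $s=C\log R$ and probability at least $1-R^{-2}$.

1. Every point of $B(o,R)$ is within $s$ of $\mathcal H$, and every edge meeting $B(o,R)$ has length at most $s$.
2. Every path of diameter at least $s$ that meets $B(o,R)$ has a vertex in $\mathcal H$.
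3. $T(x,y)\le C\,\mathrm{dist}(x,y)+s$ for all $x,y\in\mathcal H\cap B(o,R)$.

In $\mathbb R^m$, the set $\mathcal H$ does not depend on $o$ or $R$ and is equivariant under a cubic lattice of translations.

**Proof:** Take $L$ from Definition 5.1.1 and an $L$-net, chosen periodic in $\mathbb R^m$. The **hubs** of a net point $z$ are the vertices of $G_z$ on paths in $B(z,5L)$ of diameter at least $L$. Call $z$ good if:

- $Z$ is $L/20$-dense on $B(z,10L)$.
- $B(z,2L)$ contains a path of $G_z$ of diameter at least $L$.
- Any two hubs are joined in $G_z$, within $B(z,8L)$, at cost at most $K_0$.

By Lemmas 3.2.1 and 3.2.2, a point is bad with probability at most $\delta_m$ if $K_0$ and $n$ are large. Good points at distance less than $2L$ share a hub.

By Lemma 2.2.1, outside an event of probability $CR^{-3}$, every finite connected set $I$ of net points satisfies

$$
\#\{\text{bad points of } I\}\le |I|/2+(m+3)\log(R+\mathrm{dist}(o,z))\qquad\text{for all } z\in I. \tag{8}
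$$

Form the union of the closed $L$-balls around the bad points. By (8), its component containing $z$ has diameter at most $C\log(R+\mathrm{dist}(o,z))$. Fill each component by adding the bounded components of its complement, using a normal chart on $M_n$. Two filled sets are nested or disjoint, and each bounded region meets only finitely many. We call the maximal ones **obstacles**. Those meeting $B(o,2R)$ have diameter at most $C\log R$. The boundary of an obstacle lies in the underlying component. It is connected, because $m\geq2$ and $\mathbb R^m$ is unicoherent.

Let $W$ be the complement of the interiors of the obstacles. All net points at distance less than $L$ from $W$ are good. Let $\mathcal H$ be the set of their hubs.

Every point of $W$ is within $3L$ of $\mathcal H$, and every edge meeting $W$ is shorter than $L/10$. A connected set that avoids $W$ lies in one obstacle. This proves 1.

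For $C$ large, a path as in 2 meets $W$. It therefore passes within $L$ of one of these good net points $z$, and it leaves $B(z,4L)$. So it contains a hub of $z$.

For 3, let $x,y$ be hubs of net points near $w,w'\in W$, and let $\alpha$ be a shortest geodesic from $w$ to $w'$. Let $\Gamma$ be the union of $\alpha\cap W$ with the boundaries of the obstacles meeting $\alpha$. This is a connected subset of $W$. The net points at distance less than $L$ from $\Gamma$ are good and are linked by steps shorter than $2L$. So $T(x,y)$ is at most $K_0$ times their number.

To count them, let $I_0$ be the set of net points within $L$ of $\alpha$. Form $I$ by adding the bad points of the components underlying these obstacles. The set $I$ is connected, so (8) gives

$$
|I|\le2|I_0|+C\log R\le C(\mathrm{dist}(x,y)+\log R).
$$

Every net point to be counted is within $2L$ of $I$. This proves 3. □

By 1 and 2, a path whose endpoints are at distance at least $s$ has vertices in $\mathcal H$ within $2s$ of both endpoints, provided these lie in $B(o,R-s)$.

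**Lemma 5.2.2:** Let $0<\varepsilon\le1/10$, $t>0$ and $L\ge2/\varepsilon$, with $L\le\log^2n$ on $M_n$. Call $z$ **slow** if $Z$ is $\varepsilon L/2$-dense on $B(z,10L)$ and every path of $G_z$ in $\overline B(z,L)$ from $B(z,2\varepsilon L)$ to the complement of $B(z,(1-\varepsilon)L)$ costs at least $t$.

Suppose that every $z$ is slow with probability at least $1-\delta((50/\varepsilon)^m,\varepsilon)$. Then with probability at least $1-R^{-2}$, all vertices $x,y\in B(o,R)$ satisfy

$$
T(x,y)\ge t\big((1-2\varepsilon)\,\mathrm{dist}(x,y)/L-C\log R\big).
$$

**Proof:** Take an $\varepsilon L$-net and a path from $x$ to $y$. Choose a net point $z_0$ within $\varepsilon L$ of $x$. Follow the path until it first reaches distance $L$ from $z_0$, choose a net point $z_1$ within $\varepsilon L$ of that place, and continue in this way until the path ends.

Erase the loops from the sequence $(z_i)$. This leaves a connected set of

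$$
a\ge\frac{\mathrm{dist}(x,y)}{(1+\varepsilon)L}
$$

distinct net points. Each of them except the last is the center of its own completed piece of the path.

By Lemma 2.2.1 and a union bound over $z_0$, at most $\varepsilon a+C\log R$ of these points are not slow. Near a slow point all edges are shorter than $\varepsilon L$, so the complete edges in its piece cost at least $t$. Summing over the pieces gives the claim. □

### 5.3 The Flat Case

**Proposition 5.3.1:** The graph $G(\mathcal P)$ has a unique infinite component, of intensity $\theta>0$. There is $\tau\in(0,\infty)$ such that for every $\varepsilon>0$ the following hold with probability tending to one as $L\to\infty$.

1. $T(x,y)\ge\tau|x-y|-\varepsilon L$ for all vertices $x,y\in B(0,3L)$.
2. Some path in $B(0,3L)$ from $B(0,\varepsilon L)$ to $B(Le_1,\varepsilon L)$ costs at most $(\tau+\varepsilon)L$.

**Proof:** By Proposition 5.2.1, the set $\mathcal H$ is infinite, lies in one component and meets every infinite component. Stationarity gives $\theta>0$.

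Let $u^*$ be the point of $\mathcal H$ nearest to $u$, and let $\hat u$ be the nearest vertex of the infinite component. Let $v$ be a period of the construction. The variable $T(0^*,v^*)$ is at most $C\log R$ with probability $1-R^{-2}$, so it is integrable. By Kingman's subadditive ergodic theorem, $T(0^*,(jv)^*)/(j|v|)$ converges almost surely to a constant $\tau\in[0,\infty)$.

By periodicity, the variables $T(\hat u,w^*)$ with $|u-w|\le|v|$ form a tight family. The law of $T(\hat u,\hat w)$ depends only on $|u-w|$. Together these facts give $T((Lu)^*,(Lw)^*)/L\to\tau|u-w|$ in probability for all $u,w$. Using a finite fine net and Proposition 5.2.1, we obtain

$$
\sup_{x,y\in\mathcal H\cap B(0,4L)}\big|T(x,y)-\tau|x-y|\big|=o(L)\quad\text{in probability.}
$$

Long paths have vertices in $\mathcal H$ within $C\log L$ of both ends, so 1 follows.

Next we show $\tau>0$, using that nearest neighbor edges do not percolate [HM]. Orient each edge of cost zero towards a nearest neighbor. No vertex has two outgoing edges. So a self-avoiding path of cost zero consists of at most two directed paths, along which the lengths decrease.

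With probability tending to one, all nearest neighbor distances in $\overline B(0,L)$ are at most $\log L$. A path of cost zero and diameter at least $0.7L$ in this ball then contains $j=\lfloor L/(3\log L)\rfloor$ consecutive edges of decreasing lengths, all at most $\log L$. By the Mecke formula, the expected number of such sequences is at most

$$
CL^m\,\frac{(C\log^mL)^j}{j!},
$$

which tends to zero. Hence Lemma 5.2.2 applies with $\varepsilon=1/10$, a large fixed $L$ and a small fixed $t$. This gives $\tau>0$.

Finally, take an almost optimal path from $0^*$ to $(Le_1)^*$. It costs $(\tau+o(1))L$. By 1, it would cost at least $(2\tau-o(1))L$ if it left $B(0,2L)$. This proves 2. □

### 5.4 Convergence of the Realization

**Theorem 5.4.1:** Let $M$ be connected, and let $k>2^{m+1}$ be admissible. This holds for all $k\ge C_0^m$ with an absolute constant $C_0$, and for all $k\ge11$ if $m=2$. Let $\mathcal C_n$ be the largest component of $G(X_n)$. Then, in probability,

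$$
\max_{x,y\in\mathcal C_n}\Big|\frac{T(x,y)}{\tau n^{1/m}}-\mathrm{dist}_{g_p}(x,y)\Big|\to0,\qquad\frac1n\sum_{x\in\mathcal C_n}\delta_x\to\theta\,\mathrm{vol}\quad\text{weakly}.
$$

The constants $\tau,\theta>0$ depend only on $m$ and $k$. In particular, the rescaled finite metric realization of the largest component, with its uniform probability measure, converges to $(M,g_p,\mathrm{vol})$ in the measured Gromov–Hausdorff sense.

**Proof:** In Steps 1–3 we work with the Poisson process $Z$ on $M_n$. All failure probabilities there are $o(n^{-1/2})$. Since $\mathbb P(|Z|=n)$ is of order $n^{-1/2}$, the conclusions carry over to $X_n$ by conditioning. Put $L=\log^2n$ and fix a small $\varepsilon>0$.

*Step 1: Lower bound.* Take $t=(1-4\varepsilon)\tau L$. By Proposition 5.3.1 and Section 3.2, each point is slow with probability tending to one, uniformly. Lemma 5.2.2 gives, for all vertices,

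$$
T(x,y)\ge(1-6\varepsilon)\tau\,\mathrm{dist}(x,y)-C\log^3n .
$$

*Step 2: Upper bound on $\mathcal H$.* Fix distinct $x,y\in M$. Mark points $z_0,\dots,z_j$ at spacing $L$ along a shortest geodesic between them, where $j=\lfloor\mathrm{dist}(x,y)/L\rfloor$.

Call $i<j$ **fast** if $Z$ is $\varepsilon L$-dense on $B(z_i,10L)$ and $G_{z_i}$ has a path in $B(z_i,3L)$ from $B(z_i,2\varepsilon L)$ to $B(z_{i+1},2\varepsilon L)$ of cost at most $(\tau+2\varepsilon)L$. As in Step 1, this has probability tending to one. These events are independent within each residue class modulo 22. By Hoeffding's inequality, all but $\varepsilon j$ indices are fast, outside an event of probability exponentially small in $j$.

Shorten each fast path to one between vertices of $\mathcal H$ within $C\log n$ of its ends. Bridge the gaps by Proposition 5.2.1 (3), at total cost at most $C(\varepsilon jL+j\log n+L)$. Thus vertices of $\mathcal H$ nearest to $x$ and $y$ are joined at cost at most $(\tau+C\varepsilon)\,\mathrm{dist}(x,y)$.

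Apply this to all pairs of a fixed $\varepsilon$-net of $(M,g_p)$ and use Proposition 5.2.1 (3) again. We obtain

$$
T(x,y)\le\tau\,\mathrm{dist}(x,y)+C\varepsilon n^{1/m}\qquad\text{for all }x,y\in\mathcal H .
$$

*Step 3: Mass.* Let $\mathcal C$ be the component containing $\mathcal H$. All other components have diameter at most $C\log n$, and hence at most $C\log^mn$ vertices.

Let $N_z$ count the vertices in $B(z,1)$ that are joined in $G_z$ to the complement of $B(z,L)$. On the event of Proposition 5.2.1, this is the number of vertices of $\mathcal C$ in $B(z,1)$. The variables $N_z$ have bounded second moments and are independent at distance $22L$. By Section 3.2, $\mathbb EN_z\to\theta\omega_m$ uniformly, where $\omega_m$ is the volume of the unit ball.

For continuous $\psi$, the integral $\int\psi(z)N_z\,d\mathrm{vol}(z)$ therefore has variance $O(L^m/n)$, and its mean tends to $\theta\omega_m\int\psi\,d\mathrm{vol}$. On the same event it equals

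$$
\frac{\omega_m}{n}\sum_{x\in\mathcal C}\psi(x)+o(1).
$$

Chebyshev's inequality gives the convergence of the measures. It also shows that $\mathcal C$ is the largest component.

*Step 4: The remaining vertices.* Each $x\in\mathcal C$ is joined to $\mathcal H$ within $B(x,C\log n)$, and hence by at most $C\log^mn$ edges. It remains to bound their costs. We do this directly for $X_n$, multiplying ambient distances by $n^{1/m}$.

Equation (1) gives

$$
\log_2k\le m+1+k\,e^{-(r_{m+2}-r_1)/\sigma_x}.
$$

Since $\log_2k>m+1$, it follows that $\sigma_x\ge(r_{m+2}-r_1)/C$. On $\Omega$, the edges from $x$ to $N(x)$ thus cost at most $C\log n/(r_{m+2}-r_1)$.

If $r_{m+2}-r_1\le\beta\le1$, then $m+1$ further points lie in a shell of width $\beta$ just beyond the nearest neighbor. The probability that this happens for some $x$ with $r_1\le C\log n$ is at most

$$
Cn\,(\log n)^m\,\big(C\beta\log^{m-1}n\big)^{m+1}.
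$$

This tends to zero for $\beta=n^{-2/(2m+1)}$. So every vertex of $\mathcal C$ is joined to $\mathcal H$ at cost $o(n^{1/m})$. Together with Steps 1 and 2, and since $\varepsilon$ was arbitrary, this proves the theorem. □

**Corollary 5.4.2:** In the setting of Theorem 5.4.1, fix a sufficiently small $\varepsilon>0$. With probability tending to one, the simplices of strength at least $\exp(-\varepsilon\tau n^{1/m})$ in the finite singular nerve of $(\mathcal C_n,T)$ form a simplicial set with the homotopy type of $M$.

**Proof:** By [We, Section 4.5], these simplices are the tuples of diameter at most $\varepsilon$ in the rescaled metric. Their simplicial set is weakly equivalent to the Vietoris–Rips complex [Ja].

Latschev [La] proved that for a closed Riemannian manifold and every sufficiently small $\varepsilon$, every metric space sufficiently close to it in the Gromov–Hausdorff distance has a Vietoris–Rips complex at scale $\varepsilon$ with the same homotopy type. Identifying points at distance zero does not change that type. His strict inequality is obtained by rescaling our finite space by a factor close to 1. Now apply Theorem 5.4.1. □

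## 6 Discussion

We return to the four claims in [We, Section 5.4], in the same order.

1. *The data are uniform in the rescaled metric.* For fixed $k$ as in Theorem 5.4.1, this is true after gluing. The realization converges to $g_p$, whose volume measure is the sampling distribution. For surfaces this includes the default $k=15$. In higher dimensions our bound on $k$ is far above the default, and we do not know the smallest admissible value.

2. *The graph is the 1-skeleton of the union of the local nerves.* This holds by Lemma 3.1.3.

3. *The construction captures the topology, and the weights are probabilities.* No level of $\mathcal S(X_n)$ has the homotopy type of $M$. By the proof of Lemma 3.1.3 each level is equivalent to a graph, whereas $H_m(M;\mathbb Z/2)\neq0$. The topology appears once we apply the realization and then its right adjoint (Corollary 5.4.2), so the adjunction does real work. We do not use an interpretation of the weights as probabilities; one is proposed in [Kec].

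4. *The descent matches the topology of $M$.* From a random start this is false for up to $n^c$ epochs (Corollary 4.3.2). From a noisy Lipschitz start, such as principal components, the final position depends on the location only through the initial map (Theorem 4.3.1). In this range the initialization cannot be regarded as a mere aid to convergence.

Our statements about manifolds are asymptotic, and the exponent $c$ is small and not optimized. They do not contradict the success of random starts on datasets whose graph diameter is small compared with the number of epochs. They also say nothing about minimizers of the loss. For the spectral initialization, Theorem 4.2.1 applies, but we have not shown that it satisfies (L).

Within these limits, the theory behind UMAP gives a consistent method of manifold learning, and the optimization step does not carry that method out.
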